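# Correlation matrices with sector volatilities: density of states and two mobility edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical correlation matrices of uncorrelated returns whose volatility has a market component and, in each of $K$ sectors, a Student component of exponent $\mu>2$. The density of states does not see the sectors: it is that of an elliptic ensemble, and becomes Marčenko–Pastur once the daily volatility is divided out. The sectors appear in the power-law tail, which we prove to contain three phases. Below $N^{1/(\mu+1)}$ the levels have GOE statistics and each eigenvector is shared equally among the sectors. Between $N^{1/(\mu+1)}$ and $N^{1/\mu}$ the levels form $K$ independent GOE sequences and each eigenvector lies in one sector, although it mixes many days. Above $N^{1/\mu}$ the levels are Poissonian and each eigenvector is the return of a single day.

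## I. Introduction

Principal component analysis of $N$ time series of length $T$ starts from the Pearson estimator
$$E_{ij}=\frac1T\sum_{t=1}^T r_i^tr_j^t .$$
When $Q=T/N$ is of order one, much of this matrix is noise. One therefore needs to know which of its features can arise without any correlation. For independent variables the benchmark is the Marčenko–Pastur law [1]. In stock returns, eigenvalues beyond this law, and eigenvectors concentrated on economic sectors, are usually read as signal [2].

Biroli, Bouchaud and Potters [3] proposed a more realistic benchmark, in which all the returns of a day share one Student volatility. The density of states (DOS) then has a power-law tail and fits the data much better. They also observed that dividing by a proxy of the daily volatility does not restore the Marčenko–Pastur law. They suggested that sector volatilities might be responsible and left their study open. Later work confirmed that returns are not elliptic [4].

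We study this non-elliptic ensemble. There are $K\ge2$ sectors of $n$ stocks each, $N=Kn$, and for a stock $i$ in sector $a$,
$$r_i^t=\sigma_a^t\,g_i^t,\qquad (\sigma_a^t)^2=\zeta_t/s_a^t. \tag{1}$$
All the variables $g,s,\zeta$ are independent. The $g_i^t$ are standard Gaussian. The $s_a^t$ have density $s^{\mu/2-1}e^{-s}/\Gamma(\mu/2)$ with $\mu>2$. The market variances $\zeta_t>0$ are identically distributed, with $\mathbb E\zeta^{1+\mu/2}<\infty$ and all negative moments finite. The market volatility may thus be constant, log-normal, or Student with exponent above $\mu+2$. The true correlation matrix is the identity. We let $N\to\infty$ with $K$ fixed and $T/N\to Q\in(0,\infty)$.

Global laws for variance profiles are classical [5], and global and local laws for non-separable models have been developed recently [6]. For heavy-tailed elliptic data, the largest eigenvalues are treated in [7]. Our results concern the tail between these two regimes, where the localization questions are similar to those for Lévy matrices [8]. The coupling of independent GOE blocks was studied in nuclear physics [9], and rigorously for Wigner blocks by Stone, Yang and Yin [10]. There the blocks and their coupling are put in by hand. In (1) the off-diagonal blocks of $\mathbf E$ are not small, and the splitting emerges as one moves up the spectrum of a single matrix.

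## II. Sector-Student matrices

### A. Density of states of raw and normalized returns

Let $P_a$ be the projection on sector $a$. We write
$$\mathbf E=\sum_t d_t\,y_ty_t^{\top},\qquad d_t=\frac nT\sum_a(\sigma_a^t)^2,\qquad p_a^t=\frac{(\sigma_a^t)^2}{\sum_b(\sigma_b^t)^2},$$
where $y_t=r^t/\sqrt{Td_t}$. Given the volatilities, $y_t$ is Gaussian with covariance $C_t=\sum_ap_a^tP_a/n$. An elliptic ensemble corresponds to $p_a^t\equiv1/K$.

**Proposition 1.** *The limiting DOS of $\mathbf E$ is that of the elliptic ensemble with the same $d_t$. If each $r^t$ is divided by $(|r^t|^2/N)^{1/2}$, the limiting DOS is Marčenko–Pastur.*

This is an instance of the known fact that balanced variance profiles are invisible in the DOS [5, 11].

*Proof.* Let $R=(\mathbf E-z)^{-1}$ and $m=\mathbb E\operatorname{Tr}R/N$. Removing a day changes $\operatorname{Tr}P_aR$ by at most $1/\operatorname{Im}z$. By the Efron–Stein inequality and the symmetry between sectors, $\operatorname{Tr}P_aR/n=m+o(1)$ for every $a$. If $R^{(t)}$ is the resolvent without day $t$, it follows that $y_t^\top R^{(t)}y_t=m+o(1)$, whatever the shares $p_a^t$. Now
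$$N+z\operatorname{Tr}R=\sum_t\Big(1-\frac1{1+d_t\,y_t^\top R^{(t)}y_t}\Big),$$
and the summands are bounded by $1+|z|/\operatorname{Im}z$. Every limit point of $m$ therefore solves $1+zm=Q\,\mathbb E[dm/(1+dm)]$. This is the elliptic equation, which has a unique solution in the upper half-plane [1, 12]. Since $|y_t|\to1$ uniformly, the normalization amounts to setting $d_t=N/T$. ∎

Statistically equivalent sector volatilities thus cannot, by themselves, explain the residual deviation found in [3].

### B. Levels and eigenvectors in the tail

The density $f$ of $d_t$ satisfies $f(\lambda)\sim\mathrm{const}\cdot\lambda^{-1-\mu/2}$. Indeed the density of $\sum_a1/s_a$ has this asymptotic form and is bounded everywhere by a multiple of the same power, so dominated convergence applies to the factor $\zeta$. For $\lambda=\lambda_N$ we define
$$k=T\lambda f(\lambda)\asymp N\lambda^{-\mu/2},\qquad \tau=\frac{k^2}{N}\asymp N\lambda^{-\mu},\qquad \widehat{\mathbf E}=k\Big(\frac{\mathbf E}{\lambda}-1\Big).$$
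The number $k$ is of the order of the rank of an eigenvalue near $\lambda$, and $\lambda/k$ is the level spacing there. We denote by $\mathrm{Sine}_1$ the bulk point process of the GOE, with unit density unless stated otherwise.

**Theorem.** *Fix $\varepsilon,w>0$. Below, spectra converge in law for the vague topology. Statements about $u$ hold in probability, simultaneously for all unit eigenvectors of $\widehat{\mathbf E}$ with eigenvalue in $[-w,w]$.*

*(I) Mixed phase. If $N^\varepsilon\le\lambda\le N^{1/(\mu+1)-\varepsilon}$, the spectrum of $\widehat{\mathbf E}$ converges to $\mathrm{Sine}_1$. Moreover*
$$|P_au|^2\to1/K\ \text{ for every }a,\qquad \max_t|u\cdot y_t|\to0 .$$

*(II) Sector phase. If $N^{1/(\mu+1)+\varepsilon}\le\lambda\le N^{1/\mu-\varepsilon}$, the spectrum converges to the union of $K$ independent $\mathrm{Sine}_1$ processes of density $1/K$. Moreover*
$$\max_a|P_au|^2\to1,\qquad \max_t|u\cdot y_t|\to0,$$
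*and the $K$ processes consist of the eigenvalues whose eigenvectors lie in the $K$ respective sectors.*

*(III) Single-day phase. If $N^{1/\mu+\varepsilon}\le\lambda\le N^{2/\mu-\varepsilon}$, the spectrum converges to the Poisson process of unit density. Moreover*
$$\max_a|P_au|^2\to1,\qquad \max_t|u\cdot y_t|\to1 .$$

The exponents can be guessed as follows. A day with $d_t\approx\lambda$ is typically due to a shock in one sector, and it produces a level near $\lambda$. Two such days interact through $\sqrt{d_sd_t}\,y_s\cdot y_t$. This is of order $\lambda/\sqrt N$ if both shocks hit the same sector, and $\sqrt{\lambda/N}$ otherwise. In units of the spacing, the squared couplings are $\tau$ and $\tau/\lambda$. The two mobility edges lie where these equal one.

### C. Consequences for financial data

The lower edge lies at rank $N^{(\mu+2)/(2\mu+2)}$ and the upper one at rank $N^{1/2}$.

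| | $\mu=3$ | $\mu=4$ | $\mu=5$ |
|---|---|---|---|
| lower edge | $N^{1/4}$ | $N^{1/5}$ | $N^{1/6}$ |
| its rank | $N^{5/8}$ | $N^{3/5}$ | $N^{7/12}$ |
| upper edge | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ |

A growing number of leading principal components are therefore confined to single sectors, although no two stocks are correlated. Their signs within the sector are random. In phase II they cannot be identified with any one extreme day.

The effect also shows in the eigenvalues alone. In phase II the limiting pair correlation at zero separation is $1-1/K$. For the elliptic ensemble with the same DOS it vanishes, because Proposition 4 below then applies with $\Pi=1$ and $\theta_0=1/K$.

## III. An effective matrix for the tail

We reduce the problem to a matrix of Rosenzweig–Porter type [13], made of an independent random diagonal and a weak coupling. We establish general properties of this matrix and then apply them to each phase.

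Constants $c,C>0$ may depend on $\varepsilon$ and on the model, and may change from line to line. In all three ranges $N^c\le k\le N^{1-c}$. We write $X\prec Y$ if $\mathbb P(|X|>N^\gamma Y)\le N^{-D}$ for all $\gamma,D>0$ and large $N$. Such bounds on resolvents are made uniform in $z$ by using a polynomial grid. For matrices, $o(1)$ refers to the operator norm, in probability, and $\|\cdot\|_F$ is the Frobenius norm.

### A. Reduction to the active days

Fix a large constant $\Lambda$ and call day $t$ *active* if $\lambda/\Lambda\le d_t\le\Lambda\lambda$. Let $\mathcal A_a$ be the set of active days on which $p_a^t$ is the largest share. With high probability each $\mathcal A_a$ has $\asymp k$ elements. Let $Y$ have the active $y_t$ as columns, and write $\mathbf E=\mathbf E_0+YDY^\top$ with $D=\operatorname{diag}(d_t)$.

The sum $S_t=\sum_as_a^t$ is a Gamma variable independent of the ratios $s_a^t/S_t$. Hence $d_t=\nu_t/S_t$, with $S_t$ independent of $(\nu_t,p^t)$. We condition on the $\sigma$-field $\mathcal F$ generated by the set of active days, their $(\nu_t,p^t)$, and all data of the other days. The active $y_t$ and $v_t=\lambda/d_t$ are then all independent, and $v_t$ has density proportional to
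$$v^{K\mu/2-1}e^{-\beta_tv}\ \text{ on }[1/\Lambda,\Lambda],\qquad \beta_t=\nu_t/\lambda\le\Lambda S_t\pr1. \tag{2}$$

**Gram matrices.** Let $X$ have $O(k)$ independent centered Gaussian columns with covariances at most $1/n$. For a deterministic symmetric $Z$ of bounded norm,
$$\|X^\top ZX-\mathbb EX^\top ZX\|\prec\sqrt{k/N}. \tag{3}$$
Indeed, for a unit vector $\psi$ the vector $X\psi$ is Gaussian with covariance at most $1/n$. One applies the Hanson–Wright inequality on a net of $e^{O(k)}$ such $\psi$ [14].

**The inactive days.** The matrix of all the $y_t$ has bounded norm with high probability. For large $\Lambda$, the days with $d_t<\lambda/\Lambda$ therefore contribute a matrix of norm at most $\lambda/2$. By (3), the $O(k)$ days with $d_t>\Lambda\lambda$ contribute a matrix whose nonzero eigenvalues exceed $2\lambda$. By Weyl's inequalities, $\mathbf E_0$ has no spectrum in $(\lambda/2,2\lambda)$.

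The $j$-th largest eigenvalue of $\mathbf E_0$ is at most $C$ times the $j$-th largest $d_t$. Thus $M=\lambda(\lambda-\mathbf E_0)^{-1}$ satisfies $\|M\|\le2$ and
$$\|M-1\|_F^2\le C\sum_t\min(1,d_t^2/\lambda^2)\prec N(\lambda^{-2}+\lambda^{-\mu/2})\le 2N/\lambda . \tag{4}$$

**The shares.** On an active day $p_a^t\ge c\zeta_t/(S_t\lambda)$. Also, for $a\ne b$,
$$\mathbb E\big[\sigma_b^2\,\mathbf 1\{\sigma_a^2\ge c\lambda\}\big]\le C\,\mathbb E\zeta^{1+\mu/2}\,\lambda^{-\mu/2},$$
since $\mathbb E(1/s)<\infty$. With probability tending to one, we obtain
$$\min_{a,\;t\text{ active}}p_a^t\ge\frac{N^{-o(1)}}{\lambda},\qquad \sum_{t\text{ active}}\big(1-\max_ap_a^t\big)\le N^{o(1)}\frac k\lambda . \tag{5}$$
The agreement of these two bounds is what locates the lower edge. From now on we work on an $\mathcal F$-measurable event of probability $1-o(1)$ on which the bounds for $\mathcal F$-measurable quantities hold up to factors $N^{o(1)}$.

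**The effective matrix.** Put $c_t=\operatorname{Tr}C_tM$, which is $1+O(N^{-c})$ by (4), and define
$$H=k\,(Y^\top MY-\lambda D^{-1})=\operatorname{diag}(x_t)+A,$$
$$x_t=k(c_t-v_t),\qquad A=k\big(Y^\top MY-\operatorname{diag}(c_t)\big). \tag{6}$$
Given $\mathcal F$, the matrix $A$ is independent of the $x_t$, and $\|A\|\prec kN^{-c}$.

Set $J=MY$ and $O_a=\operatorname{diag}(p_a^t)$. By (3) and (4),
$$J^\top J=1+o(1),\qquad Y^\top J=1+o(1),\qquad J^\top P_aJ=O_a+o(1). \tag{7}$$
For inactive $t$, the vector $J^\top y_t$ is conditionally Gaussian and has norm $\prec\sqrt{k/N}$.

Let $z=\lambda(1+i/k)$ and $R_0=(\mathbf E_0-z)^{-1}$. Then $\lambda R_0=-M+iM^2/k+O(k^{-2})$, so that
$$k\lambda(D^{-1}+Y^\top R_0Y)=-(H-i)+o(1).$$
The Woodbury identity $(\mathbf E-z)^{-1}=R_0-R_0Y(D^{-1}+Y^\top R_0Y)^{-1}Y^\top R_0$ now gives
$$(\widehat{\mathbf E}-i)^{-1}=J(H-i)^{-1}J^\top+o(1). \tag{8}$$

We write $H\approx H'$ when $(H-i)^{-1}-(H'-i)^{-1}=o(1)$. By Stone–Weierstrass, this implies $\varphi(H)-\varphi(H')=o(1)$ for every continuous $\varphi$ vanishing at infinity. Suppose the spectrum of $H'$ converges to a simple point process. Then the inverse of its smallest gap in a bounded window is tight. Taking narrow bump functions for $\varphi$, we can pair the eigenvalues and eigenvectors of $H$ and $H'$ in such a window with error $o(1)$.

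The same argument applies to (8), because $J$ is within $o(1)$ of an isometry. It therefore suffices to study $H$. An eigenvector $\psi$ of $H$ corresponds to $u=J\psi+o(1)$, and
$$|P_au|^2=\psi^\top O_a\psi+o(1),\qquad \max_t|u\cdot y_t|=\max_t|\psi_t|+o(1). \tag{9}$$

**The diagonal.** Let $\rho_t$ be the conditional density of $x_t$, and $m_t(z)=\int\rho_t(x)\,dx/(x-z)$. By (2), $\rho_t$ is supported in $[-Ck,Ck]$ and $\rho_t\prec1/k$. For a fixed $c_0>0$, its $j$-th derivative is $\prec k^{-1-j}$ on $[-4c_0k,4c_0k]$. In the upper half-plane it follows that
$$m_t(z)\prec k^{-1}\ \text{ if }\operatorname{Im}z\ge1\text{ or }|z|\le2c_0k,\qquad m_t'(z)\prec k^{-2}\ \text{ if }|z|\le2c_0k. \tag{10}$$

Let $\chi_t$ be either $p_a^t$ or $\mathbf 1\{t\in\mathcal A_a\}$. For $|z|\le c_0k$ we claim that
$$\sum_t\chi_tm_t(z)=\frac1K\,\bar m(z/k)+O(N^{-c}),\qquad \bar m(z)=\int_{1/\Lambda}^{\Lambda}\frac{f(\lambda/v)}{v^2f(\lambda)}\,\frac{dv}{1-v-z}. \tag{11}$$
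By (10), replacing $c_t$ by $1$ costs $O(N^{-c})$. The left side is then a sum of $T$ independent terms, each $\prec1/k$ and nonzero with probability $O(k/N)$. Its mean is $\bar m(z/k)/K$ by the symmetry between sectors, and Bernstein's inequality gives (11).

The weight in $\bar m$ equals $1$ at $v=1$ and converges uniformly to $v^{\mu/2-1}$. Hence $\operatorname{Im}\bar m\asymp1$ for $|z|\le c_0$, and $\operatorname{Im}\bar m(i0)=\pi$. By (10) and (11), $\bar m(i0)\prec1$ and $\bar m(z/k)-\bar m(i0)\prec|z|/k+N^{-c}$.

### B. Two general estimates

The first estimate uses only the randomness of the diagonal. It builds on Wegner's spectral averaging and on the rank-one argument of Combes, Germinet and Klein [15].

**Lemma 2.** *Let $H'=\operatorname{diag}(x_t)+A'$ on an $\mathcal F$-measurable set of active days. Suppose that $A'$ is real symmetric, independent of the $x_t$, and $\|A'\|\prec\delta k$ with $1/k\le\delta\le N^{-c}$. Let $R=(H'-z)^{-1}$ and $\eta=\operatorname{Im}z$. Then, for $\varphi\ge0$,*
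$$\mathbb E\,\varphi(H')_{tt}\prec\frac1k\int\varphi,\qquad \operatorname{Tr}(|H'|+1)^{-1}\prec1. \tag{12}$$
*For deterministic diagonal $O$ with $\|O\|\le1$, and for $|z|\le c_0k$, $\eta\ge1$,*
$$\operatorname{Tr}OR-\sum_tO_{tt}m_t(z)\prec\eta^{-1/2}+\delta . \tag{13}$$

*Proof.* The Schur formula reads $R_{tt}=(x_t-z-\Sigma_t)^{-1}$, where $\operatorname{Im}\Sigma_t\ge0$ and $\Sigma_t$ does not depend on $x_t$. Thus $\int\operatorname{Im}R_{tt}\,dx_t=\pi$ for every $z$. This means that $\int\varphi(H')_{tt}\,dx_t=\int\varphi$, which proves the first bound in (12).

Let $\mathbb E_t$ denote integration over $x_t$. Write the left side of (13) as $Z=Z_1+Z_2$, where
$$Z_1=\sum_tO_{tt}(R_{tt}-\mathbb E_tR_{tt}),\qquad Z_2=\sum_tO_{tt}\big(m_t(z+\Sigma_t)-m_t(z)\big).$$
Sending $x_t$ to infinity changes $R$ by a matrix of trace norm $\operatorname{Im}R_{tt}/(\eta|R_{tt}|)\le1/\eta$. So $Z$ is within $1/\eta$ of a variable $Z^{(t)}$ independent of $x_t$.

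In $\mathbb E[Z_1Z^{p-1}\bar Z^p]$, the $t$-th term vanishes if $Z$ is replaced by $Z^{(t)}$. Since $\mathbb E_t|R_{tt}|\prec1/k$, for every integer $p\ge1$ and $\gamma>0$,
$$\mathbb E|Z|^{2p}\le\mathbb E|Z_2||Z|^{2p-1}+\frac{N^\gamma}{\eta}\,\mathbb E\big(|Z|+\eta^{-1}\big)^{2p-2}.$$
By Hölder's inequality, a deterministic bound $Z_2\prec b$ implies $Z\prec b+\eta^{-1/2}$.

By (10), $Z_2\prec1$ whenever $\eta\ge1$. Taking $O=1$ and $\eta=1$ shows that every unit interval contains $\prec1$ eigenvalues. This gives the second bound in (12), and also $\operatorname{Tr}|R|\prec1$.

It remains to improve the bound on $Z_2$. Absorbing a factor $N^\gamma$ into $\delta$, assume $\|A'\|\le\delta k$. With $b_t=(A'RA')_{tt}-A'_{tt}$, the resolvent identity gives
$$R_{tt}=\frac1{x_t-z}+\frac{b_t}{(x_t-z)^2},\qquad\text{hence}\qquad \Sigma_t=\frac{b_t}{1+b_t/(x_t-z)} .$$
We have $\sum_t|(A'RA')_{tt}|\le\|A'\|^2\operatorname{Tr}|R|\prec\delta^2k^2$. Therefore $|b_t|\le2\delta k$ except for $\prec\delta k$ indices. By independence, $|x_t-z|\ge4\delta k$ except for $\prec\delta k$ indices. All remaining indices satisfy $|\Sigma_t|\le4\delta k$, and (10) gives $Z_2\prec\delta$. ∎

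The second estimate lets us discard couplings whose norm is large but whose effect near the origin is small.

**Lemma 3.** *Let $V,B,B'$ be symmetric, $r\ge1$, and $L=(|V|+r)^{-1/2}$. If $\|LBL\|,\|LB'L\|\le1/4$, then*
$$\|(V+B-i)^{-1}-(V+B'-i)^{-1}\|\le5r\,\|L(B-B')L\|.$$

*Proof.* Call the two resolvents $R(z)$ and $R'(z)$. We have $R(ir)=L(Z+LBL)^{-1}L$, where $Z=(V-ir)(|V|+r)^{-1}$ satisfies $\|Z^{-1}\|\le\sqrt2$. Hence $\|R(ir)-R'(ir)\|\le5\|L(B-B')L\|/r$. Finally,
$$R(i)-R'(i)=\big[1+(i-ir)R(i)\big]\big[R(ir)-R'(ir)\big]\big[1+(i-ir)R'(i)\big],$$
and each outer factor has norm at most $r$. ∎

### C. A criterion for GOE statistics

We use the following theorem of Landon, Sosoe and Yau [16, Theorem 2.2].

> Let $V$ be a deterministic symmetric $\ell\times\ell$ matrix with $\|V\|\le\ell^C$. Suppose that $\ell^{-1}\operatorname{Im}\operatorname{Tr}(V-x-i\eta)^{-1}\asymp1$ for $|x|\le G$ and $g\le\eta\le10$, where $\ell^{-1+c}\le g\le\ell^{-c}$ and $G\le\ell^{-c}$. Let $g\ell^c\le h'\le\ell^{-c}G^2$, and let $W$ be a GOE matrix with entry variances $1+\delta_{ij}$. Then the correlation functions of $V+\sqrt{h'/\ell}\,W$ at the origin, rescaled by the density of the free convolution, converge to those of $\mathrm{Sine}_1$.

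Since $\mathrm{Sine}_1$ is determined by its correlation functions, this gives convergence in law. Define
$$\bar M=\sum_a\frac{\operatorname{Tr}P_aM}{n}P_a .$$
Replacing $M$ by $\bar M$ leaves $c_t$ and $x_t$ unchanged, and preserves (4).

**Proposition 4.** *Let $(\mathcal A,\Pi,\kappa)$ be either (all active days, $1$, $1$) or $(\mathcal A_a,P_a,1/K)$. Let $H_{\mathcal A}$ be the restriction of (6) to $\mathcal A$, built with $M$ or with $\bar M$. Suppose that*
$$C_t\ge\theta_0\Pi/n\ \text{ for all }t\in\mathcal A,\qquad \theta_0\le1,\qquad \tau\theta_0\ge N^c .$$
*Then, conditionally on $\mathcal F$:*

*(a) The spectrum of $H_{\mathcal A}$ converges to $\mathrm{Sine}_1$ with density $\kappa$.*

*(b) Let $O$ be deterministic, real and diagonal, with $\|O\|\le1$ and $\sum_{t\in\mathcal A}O_{tt}m_t(z)=O(N^{-c})$ for $|z|\le c_0k$. Then $\psi^\top O\psi\to0$ for all eigenvectors in a bounded window.*

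*(c) These eigenvectors satisfy $\max_t|\psi_t|\to0$.*

We write $M$ for either choice of matrix, and $\ell=|\mathcal A|\asymp k$. The hypothesis implies $k\ge\sqrt N$. Fix $h=N^\omega$, with $\omega>0$ much smaller than all the constants $c$ above, and put $\theta=h/\tau\le\theta_0hN^{-c}$.

#### 1. Extracting a GOE component

Write $Y=Y'+\sqrt\theta\,\Xi$, with independent Gaussian columns of covariances $C_t-\theta\Pi/n$ and $\Pi/n$ respectively. Then $H_{\mathcal A}=V_0+B_1+B_2$, where
$$V_0=\operatorname{diag}(x_t)+k(Y'^\top MY'-\mathbb EY'^\top MY'),$$
$$B_1=k\sqrt\theta\,(Y'^\top M\Xi+\Xi^\top MY'),\qquad B_2=k\theta\,(\Xi^\top M\Xi-\mathbb E\Xi^\top M\Xi).$$
Given $Y'$, the columns of $Y'^\top M\Xi$ are independent Gaussian vectors with covariance $\mathcal C/n$, where $\mathcal C=Y'^\top M\Pi MY'$. By (3) and (4), $1/(2K)\le\mathcal C\le2$ with high probability.

Let $r=h^2$ and $L=(|V_0|+r)^{-1/2}$. This matrix is independent of $\Xi$, and $\operatorname{Tr}L^2\prec1$ by (12). For a standard Gaussian matrix $Z$, Chevet's inequality and Gaussian concentration give [14]
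$$\|XZX'\|\prec\|X\|\|X'\|_F+\|X\|_F\|X'\|.$$
Hence $\|LB_1L\|\prec\sqrt{h/r}\to0$.

In any fixed orthonormal basis, the entries of $B_2$ have second moments at most $Ck^2\theta^2/N=Ch\theta$. Therefore
$$r^2\,\mathbb E\|LB_2L\|_F^2\prec h^5\theta\le h^6N^{-c}.$$
Lemma 3 gives $H_{\mathcal A}\approx V_0+B_1$.

Because $\mathcal C\ge1/(2K)$, we can write $Y'^\top M\Xi=Z/\sqrt{2N}+Z'$, with $Z$ standard Gaussian and independent of $(Y',Z',x)$. The matrix $W=(Z+Z^\top)/\sqrt2$ is GOE, and we obtain
$$H_{\mathcal A}\approx V+\sqrt h\,W,\qquad V=V_0+k\sqrt\theta\,(Z'+Z'^\top). \tag{14}$$
Here $W$ is independent of $V$. The last term of $V$ is independent of the $x_t$ and has norm $\prec\sqrt{hk}$. So Lemma 2 applies to $V+\sqrt\alpha\,W$ for every $\alpha\in[0,h]$.

#### 2. Eigenvalues

Apply the quoted theorem to $V/\ell$, with $h'=h/\ell$, $g=\sqrt h/\ell$ and $G=\ell^{-1/4}$. Its hypothesis requires $\operatorname{Im}\operatorname{Tr}(V-z)^{-1}\asymp1$ for $|\operatorname{Re}z|\le\ell^{3/4}$ and $\sqrt h\le\operatorname{Im}z\le10\ell$. For $|z|\le c_0k$ this follows from (11) and (13). For larger $|z|$ it follows from $\|V\|\le Ck$.

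We must also identify the density. It equals $\operatorname{Im}m_*/\pi$, where the equation for the free convolution and its imaginary part give
$$m_*=\operatorname{Tr}(V-z_*)^{-1},\qquad z_*=hm_*,\qquad \operatorname{Tr}|V-z_*|^{-2}\le1/h .$$
Cauchy–Schwarz yields $|z_*|\le\sqrt{h\ell}$. If $\operatorname{Im}z_*<\sqrt h$, the regularity just proved would give $\operatorname{Tr}|V-z_*|^{-2}\ge c/\sqrt h$, a contradiction. So (11) and (13) apply at $z_*$, and $\operatorname{Im}m_*\to\kappa\pi$. This proves (a).

#### 3. Eigenvectors

We follow resolvents along characteristics, as in [17], and use the two-resolvent observable of [18]. Related results for deformed Wigner matrices are in [19].

Let $W_\alpha$, $0\le\alpha\le h$, be a GOE Brownian motion, and $R_\alpha(z)=(V+W_\alpha-z)^{-1}$. Put $m=\kappa\bar m(i0)$. For $|z|\le h^2$ and $\eta\ge2$, (11), (13) and Cauchy's estimate give
$$\operatorname{Tr}R_\alpha-m\prec\eta^{-1/2},\qquad \operatorname{Tr}OR_\alpha\prec\eta^{-1/2},\qquad \operatorname{Tr}OR_\alpha^2\prec\eta^{-3/2}. \tag{15}$$
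Along any line $dz=-m\,d\alpha$, Itô's formula reads
$$dR=-R\,dW\,R+\big[(\operatorname{Tr}R-m)R^2+R^3\big]d\alpha . \tag{16}$$
We take $z_\alpha=ih^{1/3}+(h-\alpha)m$, whose height is $\eta_\alpha=h^{1/3}+\kappa\pi(h-\alpha)$.

We first improve (15). By (16), the drift of $\operatorname{Tr}OR$ is $\prec\eta^{-2}$. Its quadratic variation has rate $2\|ROR\|_F^2\prec\eta^{-3}$. Integrate along a line that ends at time $\alpha$ within $\eta_\alpha/2$ of $z_\alpha$. This line starts at height $\asymp h$, where (15) gives $\operatorname{Tr}OR\prec h^{-1/2}$. At the end point, therefore, $\mathbb E|\operatorname{Tr}OR_\alpha|^2\prec h^{-1}+\eta_\alpha^{-2}$. Using Cauchy's estimate and $R\bar R=\operatorname{Im}R/\eta$, we obtain at $z_\alpha$
$$\mathbb E|\operatorname{Tr}OR_1R_2|^2\prec\eta_\alpha^{-2}\big(h^{-1}+\eta_\alpha^{-2}\big),\qquad R_1,R_2\in\{R,\bar R\}. \tag{17}$$

Now let $\lambda_i,\psi_i$ be the eigenvalues and eigenvectors of $V+W_\alpha$, and consider
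$$F_\alpha=\operatorname{Tr}(\operatorname{Im}R\,O\operatorname{Im}R\,O)=\sum_{i,j}(\psi_i^\top O\psi_j)^2\operatorname{Im}\frac1{\lambda_i-z_\alpha}\operatorname{Im}\frac1{\lambda_j-z_\alpha}.$$
The drift in (16) is a function of $V+W_\alpha$, bounded in modulus by $(|\operatorname{Tr}R-m|/\eta+\eta^{-2})\operatorname{Im}R$. All terms of $F_\alpha$ are nonnegative, so this drift contributes $\prec\eta_\alpha^{-3/2}F_\alpha$.

The Itô cross term is a combination of four expressions $(\operatorname{Tr}X)^2+\operatorname{Tr}X^2$ with $X=R_1OR_2$. The first part is controlled by (17). For the second, $|\operatorname{Tr}X^2|\le\|X\|_F^2=F_\alpha/\eta_\alpha^2$. Thus, for every $\gamma>0$,
$$\frac d{d\alpha}\mathbb EF_\alpha\le N^\gamma\Big[\eta_\alpha^{-3/2}\,\mathbb EF_\alpha+\eta_\alpha^{-2}\big(h^{-1}+\eta_\alpha^{-2}\big)\Big].$$
Initially $F_0\le\operatorname{Tr}(\operatorname{Im}R)^2\prec1/h$. Since $\int\eta_\alpha^{-3/2}d\alpha\le Ch^{-1/6}$, Gronwall's inequality gives $\mathbb EF_h\prec1/h$. At $\alpha=h$ we conclude that
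$$\mathbb E\sum_{|\lambda_i|\le w}(\psi_i^\top O\psi_i)^2\le4h^{2/3}\,\mathbb EF_h\prec h^{-1/3}.$$
Together with (14) and (a), this proves (b).

For (c), take for $O$ a diagonal matrix of independent random signs. By (10) it satisfies the hypothesis of (b) with high probability. Given $\psi$, we have $|\psi^\top O\psi|\ge\max_t\psi_t^2$ with probability at least $1/2$. So (b) implies (c). ∎

### D. Application to the three phases

#### 1. Mixed phase

Here $\tau/\lambda\ge N^c$. By the first bound in (5), Proposition 4 applies to the set of all active days, with $\theta_0=N^{-o(1)}/\lambda$. By (11), part (b) applies to $O=O_a-1/K$. Equations (8) and (9) then give (I).

#### 2. Sector phase

Here $\tau/\lambda\le N^{-c}$ and $\tau\ge N^c$. We remove the coupling between sectors in two steps.

*The inactive days do not couple the sectors.* Let $\bar H$ be (6) with $\bar M$ in place of $M$, and let $L=(|\bar H|+1)^{-1/2}$. Rotate all inactive vectors by a common block-diagonal matrix $U$ with independent Haar blocks in $O(n)$. This preserves the joint law and leaves $\bar H$ fixed. It replaces $M-\bar M$ by $U(M-\bar M)U^\top$.

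The diagonal blocks of $M-\bar M$ are traceless. The second and fourth moments of a uniform unit vector therefore give, for fixed vectors $\xi,\xi'$,
$$\mathbb E_U\big(\xi^\top U(M-\bar M)U^\top\xi'\big)^2\le\frac C{N^2}\,|\xi|^2|\xi'|^2\,\|M-\bar M\|_F^2 .$$
Apply this with $\xi=Y\psi_i$ and $\xi'=Y\psi_j$, where the $\psi_i$ are the eigenvectors of $\bar H$. Using $\|M-\bar M\|_F\le\|M-1\|_F$, (4) and (12), we get
$$\mathbb E_U\|L(H-\bar H)L\|_F^2\prec\frac{k^2}{N^2}\cdot\frac N\lambda=\frac\tau\lambda .$$
Lemma 3 gives $H\approx\bar H$.

*The active days do not couple the sectors.* Let $H_b$ be the diagonal block of $\bar H$ on $\mathcal A_b$, and $L_b=(|H_b|+1)^{-1/2}$. Let $Y_{ab}$ be the block of $Y$ with rows in sector $a$ and columns in $\mathcal A_b$. Multiplying each $Y_{ab}$ on the left by its own independent Haar matrix preserves the law of $Y$ and fixes every $H_b$. Averaging over these rotations gives, for $b\ne b'$,
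$$\mathbb E_{\rm rot}\|L_b\bar H_{bb'}L_{b'}\|_F^2\le\frac{Ck^2}n\sum_a\|Y_{ab}L_b\|_F^2\,\|Y_{ab'}L_{b'}\|_F^2. \tag{18}$$
Since $k\ll n$, we have $Y_{ab}^\top Y_{ab}\le2\operatorname{diag}(p_a^t)$ with high probability. Hence
$$\|Y_{ab}L_b\|_F^2\le2\sum_{t\in\mathcal A_b}p_a^t\,(L_b^2)_{tt}.$$
By (12), this is always $\prec1$, and $\mathbb E(L_b^2)_{tt}\prec1/k$ because the spectrum lies in $[-Ck,Ck]$. If $a\ne b$, the second bound in (5) shows that its expectation is $\prec1/\lambda$.

In each term of (18), $a$ differs from at least one of $b$ and $b'$. The expectation of (18) is thus $\prec\tau/\lambda$, and Lemma 3 gives
$$H\approx H_1\oplus\dots\oplus H_K .$$

Given $\mathcal F$, the blocks are independent. Proposition 4 applies to $H_b$ with $\Pi=P_b$ and $\theta_0=1/K$. Their spectra therefore converge to independent $\mathrm{Sine}_1$ processes of density $1/K$, whose union is simple.

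Each eigenvector of $H$ in the window is consequently close to an eigenvector $\psi$ of one block $H_b$, and $\max_t|\psi_t|\to0$. Finally, by (5) and (12),
$$\mathbb E\operatorname{Tr}\big[(1-O_b)\mathbf 1_{[-2w,2w]}(H_b)\big]\prec1/\lambda,$$
so that $\psi^\top O_b\psi\to1$. Equation (9) gives (II).

#### 3. Single-day phase

Here $\tau\le N^{-c}$. The entries of $A$ have second moments at most $C\tau$ and are independent of the $x_t$. With $L=\operatorname{diag}(|x_t|+1)^{-1/2}$ we get $\mathbb E\|LAL\|_F^2\prec\tau$, and Lemma 3 gives $H\approx\operatorname{diag}(x_t)$.

The $x_t$ are independent, with densities $\prec1/k$. The boundary values of (11) show that $\sum_t\rho_t\to1$ uniformly on bounded intervals. Hence the $x_t$ converge to the Poisson process, and the eigenvectors in the window are close to coordinate vectors. By (5),
$$\mathbb E\sum_t\big(1-\max_ap_a^t\big)\mathbf 1\{|x_t|\le2w\}\prec1/\lambda .$$
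Equation (9) gives (III), which completes the proof of the Theorem. ∎

## IV. Conclusion

In the ensemble (1), the density of states is that of an elliptic model. It can neither detect the sector volatilities nor attribute to them a residual deviation from the Marčenko–Pastur law. Their effect lies in the levels and eigenvectors of the tail. Eigenvectors first become confined to a sector, at $N^{1/(\mu+1)}$, and only later to a day, at $N^{1/\mu}$. Between these edges a single correlation matrix behaves locally as $K$ independent GOE matrices.

Both edges are located up to factors $N^{o(1)}$, and we have not described the critical windows. We have also not treated unequal sectors, a nontrivial true correlation matrix, or a market volatility with $\mathbb E\zeta^{1+\mu/2}=\infty$. In the last case, rare market-wide shocks can increase the second quantity in (5), and we expect them to move the lower edge upwards.
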